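# Maximal Behavior Composition with Nondeterministic Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavior composition asks for a controller that realizes a target by delegating its actions to nondeterministic devices. When no controller realizes every target trace, a natural solution is a *maximal composition*, whose set of realized traces is maximal under inclusion. Yadav and Sardina introduced this notion and left its construction open. We solve that problem, with matching lower bounds. In the classical setting, a finite-state maximal composition always exists and can be built in doubly exponential time. It may need doubly exponential memory, and computing even its first delegation is 2EXPTIME-hard. When runs must also satisfy an ω-regular goal, maximal compositions may not exist, but if one does, then a finite-state one does. Existence is 3EXPTIME-complete for Büchi goals and 4EXPTIME-complete for LTL goals. These results assume that the controller observes the device states and the requested target transitions. If it is told only the actions of a nondeterministic target, existence under goals is undecidable.

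## 1 Introduction

In the behavior composition problem [7, 12], a user requests actions according to a *target* behavior, and a controller hands each request to one of several available devices. A smart house, for instance, may offer an entertainment service that is really run by a television, a radio and a game console. The devices are nondeterministic, so the controller must cope with every outcome of its delegations. A controller that can always serve the user is an *exact composition*. Deciding whether one exists is EXPTIME-complete.

For instances with no exact composition, Yadav and Sardina [20] proposed two solution concepts. An *optimal approximation* replaces the target by the closest realizable one, which may oblige the user to announce choices in advance. A *maximal composition* keeps the target, and guarantees a set of traces that no other controller strictly enlarges. Optimal approximations were later computed for arbitrary systems [18] and related to supervisory control [8]. Building maximal compositions was raised as a difficulty in [20] and, to our knowledge, has remained open. The "imported" controllers of that paper do not supply an algorithm, since they are themselves defined as the undominated members of an infinite family.

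The obstacle is that a trace counts only if it is served under *all* outcomes of the devices. The merit of a delegation therefore depends on what the controller would have done after outcomes that did not occur. We show how to coordinate these decisions, both in the classical setting and when executions must satisfy a temporal goal, and we determine the cost.

| Goal | Deciding exact composition | Existence of a maximal composition | Its construction time and memory |
|---|---|---|---|
| none | in EXPTIME | always | doubly exponential |
| Büchi automaton | in EXPTIME | 3EXPTIME-complete | triply exponential |
| LTL formula | in 2EXPTIME | 4EXPTIME-complete | quadruply exponential |

The number of exponentials in the last two columns is optimal. The lower bounds hold for deterministic targets and devices with at most two states, only one of which is nondeterministic.

The next two sections present the framework. Section 4 gives a normal form for controllers, and Section 5 uses it to compute maximal compositions. Section 6 gives the lower bounds, and shows that the problem with goals becomes undecidable when target transitions are hidden from the controller. Section 7 discusses related work. All proofs are in the Appendix.

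## 2 The Behavior Composition Framework

We follow [20], with the addition of goals.

*Behaviors.* A *behavior* is a finite transition system with an initial state and transitions $b\xrightarrow{a}b'$ labelled by actions. It is *deterministic* if $b$ and $a$ determine $b'$.

*System and Enacted System.* A *system* is a tuple $\langle\mathcal B_1,\dots,\mathcal B_n\rangle$ of behaviors, also called devices. The *enacted system* is their asynchronous product, with state set $S$. It has a transition $s\xrightarrow{a,k}s'$ when $\mathcal B_k$ makes an $a$-transition and the other devices keep their states.

*Target.* The *target* $\mathcal T$ is a behavior. Its transitions are called *requests* and form an alphabet $\Sigma$. A *trace* is a finite or infinite word over $\Sigma$ that forms a path from the initial state $t_0$.

*Goals.* An instance may include a *goal*, such as "the television is eventually in standby". A goal is an LTL formula, or a nondeterministic Büchi automaton with Boolean formulas on its transitions. Its atomic propositions describe the target state, the device states, and which device served the last request.

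We write $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$. A bound $\exp_j(\mathrm{poly})$ refers to a polynomial in the size of the instance, in which the devices are listed separately.

## 3 Controllers and Compositions

*Controller.* A *history* lists the requests, delegations and system states so far. A *controller* $C$ maps a history and a new request to a device index. Our histories retain past requests, whereas those of [20] retain their actions. For deterministic targets these are the same.

A controller has $M$ *memory states* if its choice depends only on the current system state, the request, and one of $M$ memory values. The memory is updated from each observed step.

A controller *realizes* a trace if, whatever the outcomes of its earlier delegations, every request of the trace goes to a device that can perform its action. Without a goal, $\Delta^C$ is the set of traces that $C$ realizes. With a goal, $\Delta^C$ is the set of *infinite* realized traces on which every resulting run satisfies the goal.

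We say that $C$ *dominates* $C'$, written $C\ge C'$, if $\Delta^C\supseteq\Delta^{C'}$. It is a *maximal composition* if no controller strictly dominates it, and a *greatest composition* if it dominates every controller.

Maximality is not a local property. Suppose the user requests LIGHT, then MOVIE, then either GAME or RADIO. The lamp may end up in either of two states. The movie can go to a console, which then offers only GAME, or to a player, which then offers only RADIO. Always choosing the console is maximal, and so is always choosing the player. A controller that chooses the console in one lamp state and the player in the other guarantees neither continuation.

With a goal, there may be no maximal composition. Let the user request MUSIC and MOVIE freely. A radio can always play music. A television can show movies until it is given MUSIC, which puts it in standby, where it only plays music. The goal is that the television is eventually in standby. A controller that never gives it MUSIC realizes nothing. A controller that first does so at the end of $u\cdot\text{MUSIC}$ can use the radio instead and wait for the next MUSIC request. This loses no trace and gains $u\cdot\text{MUSIC}\cdot\text{MOVIE}\cdot\text{MUSIC}^\omega$.

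## 4 Request-Driven Controllers

We first combine an instance into a single *arena*. Let $\mathcal P$ be a deterministic parity automaton for the goal. Without a goal, it has one state, of priority 0. The arena's state set $Q$ consists of all triples of a target state, a system state and a state of $\mathcal P$, together with an absorbing state $\bot$. Its initial state is $q_0$.

For a request $r$ and an index $k$, let $\delta(q,r,k)$ be the set of possible next states. It is $\{\bot\}$ if $r$ does not start at the current target state or $\mathcal B_k$ cannot serve it. Triples inherit their priority from $\mathcal P$, and $\bot$ has priority 1. A play is *winning* if its largest priority seen infinitely often is even.

Thus an infinite word is in $\Delta^C$ iff all plays that $C$ induces on it are winning. Without a goal, a finite word is in $\Delta^C$ iff no induced history on it reaches $\bot$.

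Standard translations [13, 17] give $|Q|\le\exp_1(\mathrm{poly})$ for Büchi goals and $|Q|\le\exp_2(\mathrm{poly})$ for LTL goals, with one exponential fewer priorities. Solving the parity game on legal requests gives the bounds for exact composition in the table (cf. [14]).

A *rule* is a function $\rho:Q\times\Sigma\to\{1,\dots,n\}$. A *request-driven* controller $\sigma$ assigns a rule $\sigma(u)$ to every $u\in\Sigma^*$. After requests $u$, in state $q$, it delegates $r$ to $\sigma(u)(q,r)$. It may remember all requests, but it remembers outcomes only through the current arena state.

**Theorem 1.** *With or without a goal, every controller is dominated by a request-driven controller.*

The new controller behaves as the old one would after the *worst* history with the same requests and the same last state. Consequently, we may compare controllers as labellings of the single tree $\Sigma^*$.

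## 5 Computing Maximal Compositions

Without a goal, it suffices to remember a *belief*: the set of states to which the requests so far could have led. We give every finite trace a positive weight and maximize the total weight of the guaranteed traces.

**Theorem 2.** *Every instance without a goal has a maximal composition with at most $2^{|Q|}$ memory states, computable in time $\exp_2(\mathrm{poly})$. Moreover:*

1. *The same holds if dominance counts only infinite traces.*
2. *Let $E$ be a prefix-closed set of finite traces, given by a deterministic automaton and realized by some controller. A finite-state maximal composition realizing $E$ can be computed in time doubly exponential in the instance and the automaton.*

Item 1 gives no credit for traces that lead only to dead ends. Item 2 answers a further proposal of [20]: guarantee the essential functionality and optimize the rest.

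With a goal, a maximal composition may be absent. Its existence is nevertheless decidable, and infinite memory is never needed.

**Theorem 3.** *If an instance with a goal has a maximal composition, it has a finite-state one. One can decide existence, and construct such a controller, in time $\exp_3(\mathrm{poly})$ for Büchi goals and $\exp_4(\mathrm{poly})$ for LTL goals.*

## 6 The Cost of Maximality

Call an instance *simple* if its target is deterministic, every device has at most two states, and only one device is nondeterministic.

**Theorem 4.** *For instances without a goal, the following hold, with the lower bounds attained on simple instances.*

1. *Computing the first delegation of a maximal composition is 2EXPTIME-hard. Precisely, every language in 2EXPTIME has a polynomial-time reduction to instances with a single first request, such that each maximal composition delegates that request to $\mathcal B_1$ iff the input is in the language.*
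2. *Deciding whether a greatest composition exists is 2EXPTIME-complete.*
3. *There are instances of size polynomial in $m$ in which every maximal composition needs at least $\exp_2(m)$ memory states.*

By item 1, no singly exponential method can produce maximal compositions, even one step at a time. Item 2 also settles the complexity of uniqueness. By Theorem 2(2), every realizable finite trace is realized by some maximal composition, so all maximal compositions realize the same traces iff a greatest one exists. Item 3 contrasts with exact compositions, which need no memory [7].

**Theorem 5.** *Existence of a maximal composition is 3EXPTIME-complete for Büchi goals and 4EXPTIME-complete for LTL goals. There are instances of size polynomial in $m$ that have maximal compositions, all of which need at least $\exp_3(m)$, respectively $\exp_4(m)$, memory states. The lower bounds hold for simple instances, and in the Büchi case for the fixed goal "eventually $\mathcal B_1$ is in state 1".*

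Finally, the controllers of [20] receive a target transition, whereas classical controllers receive only its action [7]. Call a controller *action-based* if it depends only on actions, delegations and system states. For deterministic targets this is no restriction. For nondeterministic targets it changes the problem completely.

**Theorem 6.** *For nondeterministic targets with an LTL or Büchi goal, it is undecidable whether some action-based controller is maximal among action-based controllers.*

## 7 Discussion

Dominance has been studied widely in reactive synthesis. Admissible and best-effort strategies [1, 3] are compared against each strategy of the environment. Best-effort strategies always exist for LTL goals and cost no more than ordinary synthesis [1]. Maximal compositions treat two parts of the environment differently: requests are compared trace by trace, while device outcomes are taken in the worst case.

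The closest notion is Brenguier's optimal input assumption, which he relates to remorse-free strategies [4]. It corresponds to the case without device nondeterminism, where a controller is already a labelling of the request tree. Brenguier et al. [5] study admissibility under imperfect information, and show that existence is guaranteed for closed objectives but not in general. In our setting the controller sees *more* than the traces on which it is judged.

Several ingredients come from earlier work. Selecting a lexicographically extremal history, as in Theorem 1, is a technique for games with ordered payoff sets. See Manthe [10, Sections 4 and 5.1] and the work of Bojańczyk et al. cited there. We give a self-contained version. Beliefs were used for optimal approximations in [18], decision processes for composition with known probabilities in [19], and tree automata for dominance in [3].

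Our machine encodings use the nested counters of Stockmeyer [16]. Muscholl and Walukiewicz [12] encode machines in asynchronous products by letting the requests carry information between devices. Here one request sequence must work for all outcomes, so the delegations carry it instead. Theorem 6 adapts the staggered-start argument of Pnueli and Rosner [15].

We have not treated fair or probabilistic device outcomes, and our complexity lower bounds use a growing set of actions. Both are natural directions for further work.

## A Appendix

### A.1 Proof of Theorem 1

Let the priorities be $0,\dots,d$. For an arena history $h$, let $J_p(h)$ be the set of positions at which it has priority $p$. Put

$$
v_p(h)=\begin{cases}-|J_p(h)| & \text{if } p\text{ is even},\\[2pt] \sum_{j\in J_p(h)}2^{-j} & \text{if } p\text{ is odd}.\end{cases}
$$

Fix $C$. If some history induced by $C$ on $u$ ends in $q$, let $h(u,q)$ be one that maximizes $(v_d,\dots,v_0)$ lexicographically, and set $\sigma(u)(q,r)=C(h(u,q),r)$. Define $\sigma$ arbitrarily elsewhere. By induction on $u$, every state that $\sigma$ reaches on $u$ is also reached by $C$ on $u$. This settles finite traces.

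Suppose that $\sigma$ induces a losing play $q_0q_1\cdots$ on $w$, and let $p$ be its largest recurring priority, which is odd. We find a losing play of $C$ on $w$.

Let $h_t=h(w_{\le t},q_t)$. The extension of $h_t$ by $q_{t+1}$ is induced by $C$, so its vector is at most that of $h_{t+1}$. For large $t$, the priority of $q_{t+1}$ is at most $p$. Hence $(v_d,\dots,v_p)(h_t)$ is eventually nondecreasing in lexicographic order, and it strictly increases whenever $q_{t+1}$ has priority $p$.

Let $p'\ge p$ be the largest index for which $v_{p'}(h_t)$ is not eventually constant. This coordinate is eventually nondecreasing and increases infinitely often. Nonpositive integers cannot do so, and therefore $p'$ is odd.

By König's lemma, a subsequence of $(h_t)$ converges to a play $h^*$ induced by $C$ on $w$. Each priority above $p'$ occurs a bounded number of times in the $h_t$, because its coordinate is eventually constant. (For an odd priority, the sum determines the finite set of positions.) So each such priority occurs finitely often in $h^*$.

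Also $v_{p'}(h_t)$ converges to $v_{p'}(h^*)$, and is eventually strictly below this limit. If $J_{p'}(h^*)$ were finite, all late members of the subsequence would contain it, giving $v_{p'}(h_t)\ge v_{p'}(h^*)$. Thus $p'$ occurs infinitely often in $h^*$, and $h^*$ is losing. ∎

### A.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** An infinite trace is realized iff all its finite prefixes are, so dominance is determined by finite traces. For a belief $X\subseteq Q$, a rule $\rho$ and a request $r$, put

$$X[\rho,r]=\bigcup_{q\in X}\delta(q,r,\rho(q,r)).$$

Call $X$ *safe* if $\bot\notin X$. Let $g(X)=1$ for safe $X$, and $g(X)=0$ otherwise. Starting from $\{q_0\}$, a request-driven $\sigma$ determines a belief $X^\sigma(u)$ for each word $u$. It realizes $u$ iff this belief is safe.

Let $\lambda=1/(2|\Sigma|)$, and give $\sigma$ the weight $\sum_{u\in\Sigma^*}\lambda^{|u|}g(X^\sigma(u))\le2$. Consider the equations

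$$V(X)=g(X)+\lambda\max_\rho\sum_{r\in\Sigma}V(X[\rho,r]).$$

The right-hand side is a contraction with factor $1/2$, so there is a unique solution. Unfolding the equations shows that every $\sigma$ has weight at most $V(\{q_0\})$. Equality holds for the controller $\sigma^*$ that stores its belief and always uses a maximizing rule.

If a controller strictly dominated $\sigma^*$, then by Theorem 1 a request-driven one would, and it would have greater weight. Hence $\sigma^*$ is maximal.

These are the equations of a discounted decision process with $2^{|Q|}$ states and $n^{|Q||\Sigma|}$ actions. Linear programming solves them in time $\exp_2(\mathrm{poly})$.

*Item 1.* Call a belief *live* if it is safe and some infinite sequence of rules and requests keeps it safe. Redefine $g$ as the indicator of live beliefs, and let $U^\sigma=\{u: X^\sigma(u)\text{ is live}\}$. This set contains every prefix of every infinite trace realized by $\sigma$.

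Now $V=0$ on beliefs that are not live, and $V>1$ on live ones. So every live belief has a live successor under $\sigma^*$, and $U^{\sigma^*}$ is exactly the set of prefixes of the infinite traces realized by $\sigma^*$. Suppose a request-driven $\sigma$ realized a strict superset of these traces. Then $U^\sigma\supseteq U^{\sigma^*}$. The inclusion is strict, because a new trace has a prefix on which $\sigma^*$ is unsafe. This contradicts optimality.

*Item 2.* Take the product of the arena with the automaton for $E$, completed by a rejecting sink. Compute the winning region of the safety game in which $\bot$ must be avoided as long as the requests stay in $E$. A controller realizes $E$ iff its induced histories stay in this region. Repeat the main construction, allowing only delegations that stay in the region. By Theorem 1 the result is maximal among controllers realizing $E$. Any controller that dominates it also realizes $E$, so it is a maximal composition. ∎

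**Proof of Theorem 3.** We use three standard facts.

- A nondeterministic Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [13].
- A Boolean combination of two deterministic parity automata with at most $d$ priorities is recognized by a deterministic parity automaton. It is their product with a latest appearance record of size $2^{\mathrm{poly}(d)}$ [9].
- Given a nondeterministic parity tree automaton of total size $m$, one can decide in time $2^{\mathrm{poly}(m)}$ whether it rejects some tree. If so, one can compute within that time a finite machine generating a rejected tree [9, 11].

Let $N=|Q|+|\Sigma|+n$. A sequence $(\rho_0,r_1)(\rho_1,r_2)\cdots$ of rules and requests determines a set of plays. A Büchi automaton with polynomially many states in $N$ can guess a losing one. Determinizing and complementing gives a deterministic parity automaton $\mathcal D$ that accepts iff all these plays are winning. It has size $2^{\mathrm{poly}(N)}$ and $\mathrm{poly}(N)$ priorities.

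View a request-driven $\sigma$ as a labelling of $\Sigma^*$ by rules. Then $w\in\Delta^\sigma$ iff $\mathcal D$ accepts the branch $w$.

Construct a tree automaton that reads $\sigma$, guesses another labelling $\sigma'$ and one distinguished branch, and runs a copy of $\mathcal D$ for each labelling. On the distinguished branch, the copy for $\sigma'$ must accept and the copy for $\sigma$ must reject. On every other branch, acceptance for $\sigma$ must imply acceptance for $\sigma'$. Both conditions have deterministic parity automata. Run both, using the priorities of the first while on the distinguished branch and those of the second after leaving it. The result has size $2^{\mathrm{poly}(N)}$ and accepts $\sigma$ iff some request-driven controller strictly dominates $\sigma$.

By Theorem 1, the rejected trees are exactly the request-driven maximal compositions, and one exists whenever any maximal composition does. The third fact decides this and produces a finite machine in time $\exp_2(\mathrm{poly}(N))$. The controller stores the states of this machine and of $\mathcal P$. The bounds on $|Q|$ finish the proof. ∎

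### A.3 Programming a System

A *program* consists of Boolean state variables with initial values, a finite alphabet $\Lambda$, and a circuit. In each round the controller picks a tuple $x$ of bits, then the user picks a letter, then nature picks a bit $y$. The circuit computes the next state from the current state and these choices. The round *fails* if a designated variable *ok* becomes 0.

A *strategy* chooses $x$ from the earlier letters and bits of nature. It realizes a word if no round fails on that word, whatever nature does. Under an LTL goal over the variables, only infinite words count, and all resulting state sequences must satisfy the goal. Maximal and greatest strategies are defined by inclusion as before. A strategy *has $K$ states* if it is implemented by a $K$-state machine that outputs $x$ and then reads the letter and $y$.

**Lemma 1.** *From a program one can compute in polynomial time a simple instance, with maps $C\mapsto\tau_C$ and $\tau\mapsto C_\tau$ between controllers and strategies, such that:*

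1. *both maps preserve being maximal and being greatest;*
2. *if $C$ has $M$ memory states, then $\tau_C$ has at most $M|S|+1$ states;*
3. *there is a single first request, and the first bit chosen by $\tau_C$ is 1 iff $C$ delegates this request to a designated device.*

*An LTL goal becomes an LTL goal. A goal $\Diamond p$ becomes "eventually the device of $p$ is in state 1".*

*Proof.* Assume that gates have fan-in at most two and that each output has its own gate. Use a device with states $0,1$ for every input and gate $v$ of the circuit, and a one-state device *Idle*. The devices of state variables start at their initial values, and the others at 0. The actions are:

- $\mathrm{set}_v^b$, performed only by $v$, which moves to $b$;
- $\mathrm{choose}_v$, performed by $v$, which moves to 1, or by *Idle*;
- $\mathrm{toss}$, performed only by the device of $y$, which moves to either state;
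- $\mathrm{test}_c$ for a clause $c$, performed as a self-loop by any device whose state satisfies a literal of $c$;
- each letter of $\Lambda$, performed by *Idle*.

An *assignment* $v:=f(v_1,v_2)$ is the sequence $\mathrm{set}^0_v,\mathrm{choose}_v$, followed by tests for clauses expressing $v=f(v_1,v_2)$. It can be completed iff the controller gives $v$ the correct value.

The target repeats the following block, visiting $t_0$ only between blocks.

1. Request $\mathrm{choose}$ for each bit of $x$.
2. Branch on a letter, and set the inputs that encode it.
3. Request $\mathrm{toss}$.
4. Assign the gates in topological order, then copy the outputs to the state variables by assignments.
5. Reset the bits of $x$ to 0, and finally test *ok*.

At $t_0$ the devices hold the program's state, so we relativize an LTL goal to those positions. A goal $\Diamond p$ needs no relativization, since a correct assignment makes $p$ true only if its new value is true.

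Let $C_\tau$ choose $x$ as $\tau$ does, perform all assignments correctly, and use an able device whenever there is one. It can fail only at the last action of a block. Hence it realizes a trace iff $\tau$ realizes the word spelled by the trace's completed blocks. It follows that $C_\tau\ge C_{\tau'}$ iff $\tau\ge\tau'$.

Let $\tau_C$ simulate $C$ and copy its choices of $x$ until $C$ fails, playing arbitrarily afterwards. This gives items 2 and 3. On the same requests and tosses, $C$ and $C_{\tau_C}$ visit the same states until $C$ fails or assigns a wrong value. A wrong value makes $C$ fail within that assignment, where $C_{\tau_C}$ cannot fail. Thus $C_{\tau_C}\ge C$. Together with the preceding equivalence, this proves item 1. ∎

*Turing machines.* We use alternating machines in which every configuration has two successors, selected by a *move bit*. Steps are alternately existential and universal, starting with an existential one. The initial configuration is not halting, every computation halts, and halting configurations repeat forever.

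In space $\ell$, a configuration is a word in $\Gamma^\ell$. Each symbol of a successor is given by a *local rule* from the move bit and the three symbols around that position, with blanks beyond the ends. For $j\ge1$, such machines with space $\exp_j(\mathrm{poly})$ accept exactly the languages in $(j+1)$EXPTIME [6].

### A.4 Proof of Theorem 4

*Item 1.* Let $\mathcal M$ use space $\ell=2^m$ on input $\xi$, where $m\ge|\xi|$. The letters are the pairs in $\Gamma\times\{0,1\}$. Divide a word into rows of $\ell$ letters, and let the last bit of a row be its move bit. Let $L$ consist of the finite words that spell a prefix of a computation on $\xi$, with these move bits.

The program counts positions modulo $\ell$ and checks the first row directly. The first time nature plays 1, it marks the current position. It stores that position, the three surrounding symbols and the row's move bit. It fails if the same position in the next row violates the local rule. This takes $O(m)$ bits, and a word passes for all choices of nature iff it is in $L$.

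In addition, the controller's first bit declares whether $\mathcal M$ accepts. The controller owns the existential steps if it declares acceptance, and the universal steps otherwise. In the last round of each row whose step it owns, it proposes a move bit. If the user's bit differs, the controller is *released* for good. A round also fails if the controller has not been released and the letter shows a halting state contradicting the declaration.

No strategy realizes a finite word outside $L$. With a true declaration, proposing the moves of a winning strategy for one's side realizes all of $L$. With a false declaration, let nature always play 0. Let the user copy the proposals and make winning moves for the other side. This produces a word of $L$ on which the strategy fails.

Hence every maximal strategy realizes $L$ and makes the true declaration. Apply Lemma 1, numbering its designated device $\mathcal B_1$.

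*Item 2.* Fix the declaration to "accept". Each word of $L$ is realized by some strategy, namely one whose first proposal differs from the word's first move bit, if it has one. So a greatest strategy exists iff some strategy realizes $L$, that is, iff $\mathcal M$ accepts.

For the upper bound, compute $\sigma^*$ as in Theorem 2. A greatest composition exists iff $\sigma^*$ is one. By Theorem 1, this fails iff some finite word leads to an unsafe belief under $\sigma^*$ and to a safe belief under some sequence of rules. That is a reachability question on pairs of beliefs.

*Item 3.* The user supplies a string $v$ of $2^m$ bits, then an $m$-bit index $i$, then a bit $b$. Nature may mark one position $j$ of $v$, in which case the program stores $j$ and $v_j$. Only the round of $b$ can fail. It fails if $b$ differs from the controller's bit in that round, or if $j=i$ and $b\ne v_j$.

No strategy realizes $v\,i\,b$ with $b\ne v_i$. The strategy that plays $v_i$ realizes all these words with $b=v_i$, so every maximal strategy does too. In particular, when nature always plays 0, a maximal strategy must output $v_i$ for all $v$ and $i$. Distinct strings $v$ therefore lead to distinct states.

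Lemma 1 gives $M\cdot2^{\mathrm{poly}(m)}+1\ge\exp_2(m)$. Thus $M\ge\exp_2(m-1)$ for large $m$, and shifting $m$ gives the claim. ∎

### A.5 Proof of Theorem 5

A *detector* is a program that never fails, has letters $(\theta,b)\in\Theta\times\{0,1\}$, and has a variable *alarm*. A finite word $u$ is *detectable* if some strategy makes *alarm* true after the last letter of $u$, whatever nature does. The strategy may be chosen specifically for $u$.

A detector may also have a *store*: an array of bits, initially 0, addressed by a tuple of its variables. In each round the circuit reads the bit at the current address and outputs its replacement. The store does not count towards the detector's size.

In each round of the *writing game*, Writer picks $\theta$ and then Opponent picks $b$. Writer wins if no prefix of the play is detectable.

**Lemma 2.** *From a detector one can compute in polynomial time a program with an LTL goal, and no store, that has a maximal strategy iff Writer wins. A maximal strategy with $K$ states yields a winning strategy for Writer with $K$ states. If the detector has no store, the goal has the form $\Diamond p$.*

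*Proof.* The alphabet $\Lambda$ consists of the detector's letters and two new letters, $\mathsf a$ (audit) and $\mathsf e$ (exit). The program starts in a writing phase. In each round of this phase the controller predicts $\theta$, supplies its bits for the detector, and *claims* the value at the current store address. The letter is then handled as follows.

- On $(\theta,b)$, the round fails unless the prediction was $\theta$. The detector takes a step using the claimed value.
- On $\mathsf a$, the phase ends and *audit* is set. No later round fails.
- On $\mathsf e$, the round fails unless *alarm* holds, and the *endgame* begins. In any later round the controller may set *commit*. From that round on, every letter other than $\mathsf e$ fails.

The goal is $\Diamond\mathit{commit}\vee(\Diamond\mathit{audit}\wedge\chi)$. Without a store there are no claims and $\chi$ is true, so one variable $p$ can record $\mathit{commit}\vee\mathit{audit}$.

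With a store, the state after each detector step records the address $\alpha$ used, the claim $c$, and the bit $z$ written. A variable *step* is true at exactly these positions. After $\mathsf a$, the address is frozen. Define

$$
\begin{aligned}
\mathit{same}&=\mathit{step}\wedge\textstyle\bigwedge_i(\alpha_i\leftrightarrow\Diamond\Box\alpha_i),\\
N_0&=\neg\big(\neg\mathit{same}\ \mathcal U\ (\mathit{same}\wedge c)\big),\\
N_1&=\neg\big(\neg\mathit{same}\ \mathcal U\ (\mathit{same}\wedge\neg c)\big),\\
\chi&=N_0\wedge\Box(\mathit{same}\wedge z\to\bigcirc N_1)\wedge\Box(\mathit{same}\wedge\neg z\to\bigcirc N_0).
\end{aligned}
$$

A claim is *truthful* if it equals the last bit written at its address, or 0 if there is none. On an audited run, $\chi$ says that all claims at the last address used were truthful.

For a Writer strategy $f$, let $U_f$ be the set of finite plays consistent with $f$, and put $\Delta_f=U_f\,\mathsf a\,\Lambda^\omega$. Call $\tau$ *$f$-faithful* if, after every history on every $u\in U_f$, it predicts $f(u)$ and claims truthfully. Below, $u$ ranges over words of detector letters. We establish three facts.

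**(i)** *A strategy realizes $\Delta_f$ iff it is $f$-faithful.* A faithful strategy passes every audit. Conversely, realizing $u\,(f(u),0)\,\mathsf a^\omega$ forces the prediction $f(u)$ and a truthful claim after every history on $u$.

**(ii)** *Some $f$-faithful strategy realizes a word outside $\Delta_f$ iff $U_f$ contains a detectable word.* The goal requires the writing phase to end, so such a realized word begins with $u\,\mathsf e$ for some $u\in U_f$. Since the claims are truthful and this round never fails, $u$ is detectable. Conversely, a faithful strategy can use the detecting choices along $u$ and commit immediately after $u\,\mathsf e$. It then realizes $u\,\mathsf e^\omega$.

**(iii)** *A maximal strategy realizes no word beginning with $u\,\mathsf e$.* Otherwise all its histories on $u\,\mathsf e$ enter the endgame. Fix one of them, and fix nature's later bits to 0. Let $F$ be the prefix-free set of continuations after which the strategy first commits. Every realized continuation lies in $F\mathsf e^\omega$, so $F$ is nonempty.

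Choose $v\in F$ and let $F'=(F\setminus\{v\})\cup v\Lambda$. Then $F'\mathsf e^\omega$ contains $F\mathsf e^\omega$ and the new word $v\,\mathsf a\,\mathsf e^\omega$. After *every* history on $u\,\mathsf e$, commit according to $F'$. This affects only words beginning with $u\,\mathsf e$ and is a strict improvement, which proves (iii).

Suppose now that $f$ is winning. By (i) and (ii), an $f$-faithful strategy realizes exactly $\Delta_f$, and so does every strategy dominating it. It is therefore maximal.

Conversely, let $\tau$ be maximal, and let $f$ consist of its predictions when nature always plays 0. Then $f$ needs no more states than $\tau$. By (iii), every word realized by $\tau$ lies in $\Delta_f$. If $U_f$ contained a detectable word, (i) and (ii) would give a strictly better strategy. So $f$ is winning. ∎

**Lemma 3.** *Fix an alternating machine $\mathcal M$. Given $\xi$ and $m\ge|\xi|$ in unary, one can compute in polynomial time a detector without a store for $\ell=\exp_2(m)$, and one with a store for $\ell=\exp_3(m)$, with the following properties. If $\mathcal M$ works in space $\ell$ on $\xi$, then Writer wins iff $\mathcal M$ accepts $\xi$. If, moreover, $\mathcal M$ ignores its move bits and visits $R$ distinct configurations, every winning strategy needs at least $R$ states.*

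*Proof.* We first describe a detector with $O(\mu)$ variables for $\ell=\exp_2(\mu)$.

Writer's letter contains a symbol of $\Gamma$, an address bit and a move bit. Group the rounds into *cells* of $2^\mu$ rounds. The address bits of a cell spell a number below $\ell$, least significant bit first. Its symbol and the players' move bits are taken from its last round. A cell with address $\ell-1$ closes a *row*. The row's move bit is Writer's bit in that cell for an existential step, and Opponent's for a universal step.

A play is *correct* if the addresses count cyclically from 0, the rows spell the computation on $\xi$ given by the move bits, and no rejecting state occurs. Writer can ensure correctness iff $\mathcal M$ accepts.

The detector tracks the position within the cell, row boundaries, the parity of the row and the previous symbol. It also counts the first $|\xi|+1$ cells. The controller may make one selection during the play. The alarm holds only at the end of a cell, in the following cases.

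1. The cell is the first and has a nonzero address, or it has a wrong symbol in the first row, or it contains a rejecting state.
2. The controller selected a round $i$ of the preceding cell, and address bit $i$ of the current cell is not the one required by incrementing. To check this, the detector stores $i$, the old bit, and whether all lower bits were 1.
3. The controller selected a cell of the preceding row, in that cell's first round. While that cell was read, nature selected one of its rounds $i$: the first with $y=1$, or else the last. The detector stored $i$, address bit $i$, the three surrounding symbols and the row's move bit. The current cell has the same address bit $i$, and its symbol differs from the one that the local rule gives for the stored data.

Let $u$ be a prefix of a correct play. Cases 1 and 2 never apply. For case 3, suppose the controller selects a cell in the row preceding the last cell of $u$. If the two addresses agree, the last symbol is the right one. If they differ, nature can select a bit on which they differ. So $u$ is not detectable.

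In an incorrect play, let $u$ end with the first incorrect cell. A wrong address, a wrong initial symbol or a rejecting state is detected by case 1 or 2. Otherwise all addresses so far are correct. The controller selects the cell with the same address in the preceding row, and case 3 applies for every $i$. Hence Writer's winning plays are exactly the correct plays.

The update of this detector is computable in time polynomial in $\mu$. Taking $\mu=m$ gives the first detector.

For the second, take $\mu=2^m$ and keep the variables in the store. A one-tape machine with a binary tape initializes and updates them in time $2^{O(m)}$. Its control state and head position fit in polynomially many variables. Divide time into phases of a sufficient fixed length $2^{O(m)}$. The new detector records the inputs of the first round of each phase and ignores all others. It spends the phase computing one update, and shows the resulting alarm only at the end of the phase. A play is then winning iff its subsequence of recorded letters is correct. The winner is unchanged: Writer can ignore the extra rounds in one direction, and we can fix Opponent's extra bits to 0 in the other.

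Finally, run a winning $K$-state strategy against the constant Opponent bit 0. Each suffix of the play is determined by the strategy's current state, so there are at most $K$ distinct suffixes. Rows that spell distinct configurations start distinct suffixes. Thus $K\ge R$. ∎

**Proof of Theorem 5.** Theorem 3 gives the upper bounds. Lemmas 3, 2 and 1 reduce acceptance in alternating space $\exp_2(\mathrm{poly})$ to existence for simple instances with the fixed eventuality goal, after renumbering the devices. They likewise reduce acceptance in alternating space $\exp_3(\mathrm{poly})$ to existence for simple instances with LTL goals. This gives 3EXPTIME-hardness and 4EXPTIME-hardness.

For the memory bounds, take a machine that on input $1^m$ marks off $\ell/2$ cells, counts through all their binary contents, and accepts. For large $m$ it works in space $\ell$ and visits at least $2^{\ell/2}$ configurations. The resulting instance has a maximal composition. By the three lemmas, any maximal composition with $M$ memory states satisfies

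$$M\cdot2^{\mathrm{poly}(m)}+1\ge2^{\ell/2}.$$

For large $m$ this gives $M\ge\exp_3(m-1)$ when $\ell=\exp_2(m)$, and $M\ge\exp_4(m-1)$ when $\ell=\exp_3(m)$. Shifting $m$ completes the proof. ∎

### A.6 Proof of Theorem 6

It is undecidable whether a finite set of tiles, with horizontal and vertical adjacency relations, can tile $\mathbb N\times\mathbb N$ [2]. By repeatedly deleting tiles, we may assume that the set is nonempty and that every tile has a vertical successor. A *column* is an infinite sequence of tiles respecting the vertical relation.

The target requests WRITE once, and then repeats rounds $0,1,\dots$, each consisting of TOSS and WRITE. On each TOSS it moves nondeterministically to a state showing a blank or a tile. It shows blanks until some round $i$, and from then on the successive tiles of a column $c$. Denote this trace by $(i,c)$. The only other infinite trace shows blanks forever. All these traces have the same actions, so an action-based controller cannot distinguish them.

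The system has a two-state coin, initially 0, which performs TOSS nondeterministically. It also has one-state devices that perform WRITE: one for each tile, and two more called *ban* and *skip*.

In a run, let $j$ be the first round in which the coin shows 1, or $\infty$ if there is none. The goal requires the trace to have the form $(i,c)$, and one of the following conditions to hold.

- **(A)** Every WRITE goes to a tile device. If $j\in\{i,i+1\}$, let $c'_k$ be the tile chosen in round $j+k$. If $j=i$, then $c'=c$. If $j=i+1$, then $c'_k$ is a permitted right neighbor of $c_k$ for every $k$.
- **(B)** Every WRITE goes to *ban* or *skip*, and *ban* is used infinitely often but not in round $i$.

All comparisons concern the same or consecutive rounds. The goal can therefore be written in LTL, and hence as a Büchi automaton. The first delegation precedes every toss and fixes which condition the controller can meet. We call the controller type A or type B accordingly.

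For an infinite set $J\subseteq\mathbb N$, let $\Delta_J=\{(i,c):i\notin J\}$. The controller that bans exactly the rounds in $J$ realizes exactly $\Delta_J$. Removing one element from $J$ strictly enlarges this set. Hence no controller with $\Delta^C\subseteq\Delta_J$ is maximal.

If a type B controller realizes any trace, the set $J$ of rounds it bans when all tosses give 0 is infinite, and $\Delta^C\subseteq\Delta_J$. So no type B controller is maximal, and none realizes a trace $(i,c)$ for every $i$.

For a type A controller, let $c^j$ be the sequence it writes from round $j$ on when the tosses are $0^j10^\omega$. If $(i,c)\in\Delta^C$, then $c=c^i$, and $c^{i+1}$ fits to the right of $c^i$. In particular, $\Delta^C$ contains at most one trace for each $i$.

Suppose there is no tiling. Then every type A controller misses infinitely many indices $i$, since otherwise the columns $c^i$ from some index on would form a tiling. Its realized set lies in some $\Delta_J$. Thus no controller is maximal.

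Suppose there is a tiling. Consider the type A controller that writes column $j$ from the round $j$ in which the coin first shows 1. It realizes one trace for every $i$. Any action-based controller dominating it must have type A, and so realizes exactly the same traces. It is therefore maximal. ∎
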